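# The oracle property in total variation for the adaptive LASSO expectile estimator

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a sparse linear model with asymmetric or heavy-tailed errors, the oracle property of the adaptive LASSO expectile estimator describes one linear contrast at a time. This paper treats the joint law of all the coefficients. Its total variation distance from the oracle Gaussian law is $2\Phi(\Delta_n/2)-1+o(1)$, where $\Delta_n$ is an explicit function of the hat matrix and the error law. Thus $\Delta_n\to0$ is necessary and sufficient for Gaussian approximation over all Borel sets. For bounded regressors and errors with $q\in(2,6)$ moments, the formula allows $O(n^{1-2/q})$ nonzero coefficients, and this exponent is optimal. The total number of regressors may be smaller or much larger than $n$.

## 1. Introduction

After variable selection, coefficients are often used jointly: they are ranked, tested simultaneously, or combined in contrasts suggested by the data. Normality of each fixed contrast does not justify these uses when the number of selected variables diverges. Consider the model
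$$Y_i=X_i^t\beta^0+\varepsilon_i,\qquad i=1,\dots,n,$$
with deterministic $X_i\in\mathbb R^p$ and design matrix $\mathbb X$. Put
$$\mathcal A=\{j:\beta_j^0\ne0\},\qquad p_0=|\mathcal A|\ge1,\qquad \beta_*=\min_{j\in\mathcal A}|\beta_j^0|,\qquad \Upsilon=n^{-1}\mathbb X_{\mathcal A}^t\mathbb X_{\mathcal A}.$$
All of these may depend on $n$.

For fixed $\tau\in(0,1)$, let $\rho_\tau(x)=|\tau-1_{x<0}|x^2$ be the loss of Newey and Powell (1987), and let $Q_n(\beta)=\sum_i\rho_\tau(Y_i-X_i^t\beta)$. Given a pilot estimator $\widetilde\beta$ and a fixed $\gamma>0$, the adaptive LASSO (Zou, 2006) expectile estimator is
$$\widehat\beta_n=\arg\min_\beta\Big\{Q_n(\beta)+n\lambda_n\sum_{j=1}^p|\widetilde\beta_j|^{-\gamma}|\beta_j|\Big\}.$$
An infinite weight forces a zero coefficient. The support of $\widehat\beta_n$ is denoted by $\widehat{\mathcal A}_n$.

Ciuperca (2018, Theorems 2.2 and 3.2) states two oracle properties for $p=O(n^c)$ and $\mathbb E\varepsilon^4<\infty$:

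- *sparsity*: $\mathbb P(\widehat{\mathcal A}_n=\mathcal A)\to1$;
- *asymptotic normality*: for each deterministic contrast $u$, the variable $\sqrt n(u^t\Upsilon^{-1}u)^{-1/2}u^t(\widehat\beta_n-\beta^0)_{\mathcal A}$ tends in law to $\mathcal N(0,V)$, where $V=\mathrm{Var}[\rho_\tau'(\varepsilon)]/\mathbb E^2[\rho_\tau''(\varepsilon)]$.

Here the object of study is
$$d_{TV}(\widehat\beta_n,\mathcal G_n)=\sup_{E\subset\mathbb R^p\text{ Borel}}\big|\mathbb P(\widehat\beta_n\in E)-\mathcal G_n(E)\big|,\qquad \mathcal G_n=\mathcal N\big(\beta^0_{\mathcal A},Vn^{-1}\Upsilon^{-1}\big)\otimes\delta_0 .$$
If this distance vanishes, both oracle properties hold, and every function of $\widehat\beta_n$ can be calibrated under $\mathcal G_n$. I determine the distance up to $o(1)$.

Gu and Zou (2016) and Zhao, Chen and Zhang (2018) identify nonconvex penalized expectile estimators with the oracle estimator. Man, Tan, Wang and Zhou (2024) obtain oracle rates and a normal approximation for a robustified loss, with random design and finite error variance. The limit theorem of Gauss and Nagler (2024) for general penalized estimators concerns a fixed number of contrasts.

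For smooth unpenalized M-estimators, Huber (1973) and Mammen (1989) study contrasts and identify the leverage bias that reappears below. Mammen requires the maximal leverage to be $o(n^{-1/3}(\log n)^{-2/3})$. Lei, Bickel and El Karoui (2018) prove normality in total variation for single coordinates.

Joint approximations are known for linear statistics. With leverages of order $p_0/n$, the bounds over convex sets require $p_0=o(n^{2/7})$ (Bentkus, 2005) or, up to logarithms, $p_0=o(n^{2/5})$ (Fang and Koike, 2024). The entropic bound of Bubeck and Ganguly (2018) covers all Borel sets, but needs a spectral gap and at least $p_0=o(n^{1/2})$. Rácz and Richey (2019) find an exact total variation profile in a different problem, that of Wishart matrices. I know of no earlier joint total variation result for expectile regression in growing dimension.

Let $H$ be the orthogonal projector onto the columns of $\mathbb X_{\mathcal A}$. Put $h_i=H_{ii}$, $\mathbf h=(h_i)_{i\le n}$ and $h=\max_ih_i$. The assumptions are as follows.

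**(A1)** The errors are i.i.d. with a fixed law, $\mathbb E\rho'_\tau(\varepsilon)=0$, and $\mathbb E|\varepsilon|^q<\infty$ for some $q\in(2,6)$. Near zero, the law has a Lipschitz density $f$ with $f(0)>0$.

**(A2)** The eigenvalues of $n^{-1}\mathbb X^t\mathbb X$ lie in a fixed interval $[m_0,M_0]\subset(0,\infty)$.

**(A3)** $h=O(n^{-2/q})$.

Ciuperca does not assume a local density. Some such condition is needed here, since discrete errors give distance one.

Write $g=\rho_\tau'/\mathbb E\rho_\tau''(\varepsilon)$, and let $c_+$ and $c_-$ be its slopes on the positive and negative half-lines. Then $\mathbb Eg'(\varepsilon)=1$ and $V=\mathbb Eg(\varepsilon)^2$. Define
$$\delta=(c_+-c_-)f(0),\qquad \mu=\mathbb E[g(\varepsilon)g'(\varepsilon)],\qquad \kappa_3=\mathbb Eg(\varepsilon)^3,$$
$$b=\delta V/2-\mu,\qquad \kappa=\kappa_3+6Vb,$$
with the convention $\kappa_3=0$ if $q<3$. Finally, set
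$$\Delta_{1,n}^2=\frac{b^2}{V}\,\mathbf h^tH\mathbf h,\qquad \Delta_{2,n}^2=\frac{\kappa^2}{6V^3}\sum_{i,j}H_{ij}^3,\qquad \Delta_n^2=\Delta_{1,n}^2+\Delta_{2,n}^2 .$$

Throughout, $\|\cdot\|$ is the Euclidean or operator norm and $\Phi$ is the standard normal distribution function. The positive constants $C,c_0$ do not depend on $n$ and may change between occurrences.

Sections 2 and 3 treat $p<n$ and $p\ge n$. Section 4 evaluates the formula on examples, and Section 5 contains the proofs.

## 2. Case $p<n$, fewer parameters than observations

Take $\widetilde\beta=\arg\min Q_n$, so that $\widehat\beta_n$ is exactly Ciuperca's estimator. With $r_n=\sqrt{p/n}$, impose
$$\sqrt{np_0}\,\lambda_n\beta_*^{-\gamma}\to0,\qquad \lambda_nr_n^{-1-\gamma}\to\infty.\tag{1}$$
The first theorem is a routine preliminary.

**Theorem 2.1.** *Under (A1), (A2) and (1), $\mathbb P(\widehat{\mathcal A}_n=\mathcal A)\to1$ and $\|\widehat\beta_n-\beta^0\|=O_{\mathbb P}(\sqrt{p_0/n})$.*

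The main result describes the joint law.

**Theorem 2.2.** *Assume (A1)–(A3) and (1).*

*(i) We have*
$$d_{TV}(\widehat\beta_n,\mathcal G_n)=2\Phi(\Delta_n/2)-1+o(1).$$
*In particular, the distance tends to zero if and only if $\Delta_n\to0$.*

*(ii) Let $\mathcal G_n'$ be $\mathcal G_n$ with its active coordinates shifted by $b\,n^{-1}\Upsilon^{-1}\mathbb X_{\mathcal A}^t\mathbf h$. If $\|H\mathbf h\|_\infty=O(\sqrt h)$, then*
$$d_{TV}(\widehat\beta_n,\mathcal G_n')=2\Phi(\Delta_{2,n}/2)-1+o(1).$$

The next theorem shows that the exponent in (A3) cannot be improved.

**Theorem 2.3.** *Assume (A1), (A2), (1) and $h=O(p_0/n)$. If $n\,\mathbb P(|\varepsilon|>h^{-1/2}\log n)\to\infty$, then $\liminf d_{TV}(\widehat\beta_n,\mathcal G_n)\ge1/2$.*

**Remark 2.1.**

1) The entrywise square of $H$ is positive semidefinite and $0\preceq H\preceq I$. Hence $0\le\sum H_{ij}^3\le\sum h_i^2$ and $\Delta_n^2\le Chp_0$. For bounded regressors, Ciuperca's design assumptions imply $p=o(\sqrt n)$. They therefore give (A3) with $q=4$, and $\Delta_n\to0$.

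2) If the active model has an intercept, then $\mathbf h^tH\mathbf h\ge p_0^2/n$. Under the assumptions of Theorem 2.2, with $b\ne0$ and $h=O(p_0/n)$, the distance then vanishes exactly when $p_0=o(\sqrt n)$.

3) Many designs go further. Multiply the rows of any design by independent random signs. The leverages are unchanged, and both $\mathbf h^tH\mathbf h$ and $\sum H_{ij}^3$ have expectation $\sum h_i^3$, which tends to zero under (A3). For most sign patterns, bounded regressors thus allow $p_0=O(n^{1-2/q})$. With six moments, this covers every exponent below $2/3$.

4) If the rows occur in pairs $\pm x$, then $\Delta_n=0$. An error law with tail of order $x^{-q}(\log x)^{-2}$ has a finite $q$-th moment, yet Theorem 2.3 applies when $h\asymp p_0/n\asymp n^{-2/q}\log^4n$. So (A3) is sharp up to a logarithmic factor.

5) If $p=O(n^c)$, $c<1$, and $\beta_*$ is bounded below, then (1) holds for $\lambda_n=1/n$ and $\gamma>(1+c)/(1-c)$. The first condition in (1) is stronger than Ciuperca's. For coefficients of order one, $\sqrt{np_0}\lambda_n$ is the size of the standardized shrinkage.

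6) Theorem 2.2 also holds, by the same proof, for the unpenalized oracle estimator and for any estimator equal to it with probability tending to one. It makes no claim when $h$ is of order $n^{-1/3}$ or larger.

## 3. Case $p\ge n$, at least as many parameters as observations

Assumption (A2) is impossible when $p>n$. It is replaced by a restricted version, together with boundedness.

**(A2′)** For some $L_n\to\infty$, we have $m_0\|v\|^2\le n^{-1}\|\mathbb Xv\|^2\le M_0\|v\|^2$ whenever $\|v\|_1^2\le L_np_0\|v\|^2$.

**(A4)** $\max_{i,j}|X_{ij}|\le C$.

The pilot is now the LASSO expectile estimator of Gu and Zou (2016), which minimizes $n^{-1}Q_n(\beta)+\nu_n\|\beta\|_1$. Unlike in Ciuperca (2018), the weights are not capped.

**Theorem 3.1.** *Let $\nu_n\sqrt{n/\log p}\to\infty$ and $r_n=\sqrt{p_0}\,\nu_n$. Then Theorems 2.1–2.3 hold with (A2) replaced by (A2′) and (A4).*

**Remark 3.1.** Here $h\le Cp_0/n$, so (A3) amounts to $p_0=O(n^{1-2/q})$. Suppose that $\beta_*$ is bounded below and $p_0\log p=O(n^c)$ with $c<1$. One can then take $\nu_n=\log n\sqrt{(\log p)/n}$, $\lambda_n=1/n$ and $\gamma>(1+c)/(1-c)$. Thus $\log p$ may grow like a power of $n$.

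## 4. Numerical illustration

The following values are evaluations of the formula, not simulations. Take the error law $\mathrm{Exp}(1)-2.5$ used by Ciuperca. Then $\tau\approx0.951$, $V\approx10.25$, $b\approx-1.55$ and $\kappa\approx129.9$, so
$$\Delta_n^2\approx0.234\,\mathbf h^tH\mathbf h+2.61\sum_{i,j} H_{ij}^3 .$$

| Active design | $\mathbf h^tH\mathbf h$ | $\sum H_{ij}^3$ | Limiting distance for $p_0\sim\sqrt n$ |
|---|---|---|---|
| One-way layout with equal groups | $p_0^2/n$ | $p_0^2/n$ | 0.60 |
| Orthogonal $\pm1$ columns, rows in pairs $\pm x$ | $0$ | $0$ | 0 |
| The preceding design with an intercept | $p_0^2/n$ | $(3p_0-2)/n$ | 0.19 |

The three designs have identical leverages, so leverages alone do not determine the distance. In the third, Theorem 2.2(ii) shows that subtracting $bp_0/n$ from the estimated intercept restores the Gaussian approximation.

## 5. Proofs

Write $d=p_0$ and $U=n^{-1/2}\mathbb X_{\mathcal A}\Upsilon^{-1/2}$, with rows $u_i^t$. Then $U^tU=I_d$ and $UU^t=H$. Three known facts will be used.

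**(F1)** If the $v_i$ are independent, centred and bounded by $C$, then for $0<x\le1$,
$$\mathbb P\Big(\Big\|\sum_i v_iu_iu_i^t\Big\|>x\Big)\le2d\,e^{-c_0x^2/h}.$$
This is the matrix Bernstein inequality (Tropp, 2012).

**(F2)** Let $\mathsf p^*=e^{-\Xi}$ be a density with $c_0I\preceq\nabla^2\Xi\preceq CI$. For every positive, locally Lipschitz density $\mathsf p$,
$$d_{TV}^2(\mathsf p,\mathsf p^*)+\mathcal W_2^2(\mathsf p,\mathsf p^*)\le C\int\|\nabla\log(\mathsf p/\mathsf p^*)\|^2\,\mathsf p ,$$
where $\mathcal W_2$ is the Wasserstein distance. Under $\mathsf p^*$, centred linear forms of norm one are uniformly sub-Gaussian, and the covariance lies between $(\mathbb E\nabla^2\Xi)^{-1}$ and $\mathbb E[(\nabla^2\Xi)^{-1}]$. See Bakry and Émery (1985), Otto and Villani (2000), and Brascamp and Lieb (1976), combined with the Pinsker and Cramér–Rao inequalities.

**(F3)** Let $G$ be a $C^2$ function of a standard Gaussian vector, with bounded Hessian. Then $\mathbb Ee^{G-\mathbb EG}\le\mathbb Ee^{\pi^2\|\nabla G\|^2/8}$ (Maurey and Pisier; see Pisier, 1986). By Chatterjee (2009),
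$$d_{TV}\big(G,\mathcal N(\mathbb EG,\mathrm{Var}\,G)\big)\le2\sqrt5\,\sup\|\nabla^2G\|\,(\mathbb E\|\nabla G\|^4)^{1/4}/\mathrm{Var}\,G .$$

### 5.1. Proofs of the results of Section 2

**Proof of Theorem 2.1.** Let $T=n^{-1}\sum_i\rho_\tau'(\varepsilon_i)X_i$. Strong convexity of $\rho_\tau$ gives
$$n^{-1}\{Q_n(\beta^0+v)-Q_n(\beta^0)\}\ge-T^tv+c_0n^{-1}\|\mathbb Xv\|^2 .\tag{2}$$
Since $\mathbb E\|T\|^2\le Cp/n$, we obtain

**(P1)** $\|\widetilde\beta-\beta^0\|+\|T\|_\infty=O_{\mathbb P}(r_n)$, with $r_n\ge\sqrt{d/n}$.

Suppose a change $w$ in the error vector changes the pilot by $v$. The first-order conditions give
$$(\mathbb Xv)^t\mathbf D(w-\mathbb Xv)\ge0,\tag{3}$$
where $\mathbf D$ is a diagonal matrix of difference quotients of $\rho'_\tau$, with entries in $[c_0,C]$. Hence $\|\mathbb Xv\|\le C\|w\|$, and

**(P2)** on a set of probability tending to one, $\widetilde\beta$ is a $Cn^{-1/2}$-Lipschitz function of the error vector.

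By (1), $r_n/\beta_*\to0$. So with probability tending to one, $\|\widetilde\beta-\beta^0\|\le\beta_*/2$ and the active weights are at most $C\beta_*^{-\gamma}$. Let $\beta^0+v$ minimize the penalized criterion among vectors supported on $\mathcal A$. By (2),
$$\|v\|\le C\big(\|T_{\mathcal A}\|+\sqrt d\,\lambda_n\beta_*^{-\gamma}\big)=O_{\mathbb P}(\sqrt{d/n}).$$
Its signs are therefore those of $\beta^0$ with probability tending to one.

At this point, the inactive partial derivatives of $Q_n/n$ are bounded by $\|T\|_\infty+C\|v\|=O_{\mathbb P}(r_n)$. On the other hand, $r_n^{-1}\lambda_n\min_{j\notin\mathcal A}|\widetilde\beta_j|^{-\gamma}\to\infty$ in probability. The inactive optimality conditions thus hold strictly, and $\beta^0+v$ is the unique global minimizer. ∎

**Proof of Theorem 2.2.** Put $\widehat\theta=\sqrt n\,\Upsilon^{1/2}(\widehat\beta_n-\beta^0)_{\mathcal A}$. With probability tending to one, the active optimality conditions read
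$$\sum_iu_i\,g(\varepsilon_i-u_i^t\widehat\theta)=\frac{\sqrt n\,\lambda_n}{\mathbb E\rho_\tau''(\varepsilon)}\Upsilon^{-1/2}\big(\operatorname{sgn}(\beta_j^0)|\widetilde\beta_j|^{-\gamma}\big)_{j\in\mathcal A}=:F_0+F_1,\tag{4}$$
where $F_0$ is the deterministic value at $\widetilde\beta=\beta^0$.

On the set where (P2) holds and $\|\widetilde\beta-\beta^0\|\le\beta_*/2$, we have $\|F_1\|\le C\sqrt n\lambda_n\beta_*^{-\gamma}$ and $\mathrm{Lip}(F_1)\le C\lambda_n\beta_*^{-\gamma-1}$. Kirszbraun's theorem, followed by projection onto a ball, extends $F_1$ to all error vectors with the same bounds. By (1),
$$\|F_0\|+\sqrt d\,\sup\|F_1\|+d\,\mathrm{Lip}(F_1)\to0.\tag{5}$$

Set $\eta=\sqrt h$ and $\alpha=\eta^{\min(q,4)-1}$. By (A3), for large $n$,
$$\eta\ge n^{-1/2},\qquad \eta^3\le\alpha\le\eta,\qquad \sqrt n\,\alpha\le n^{-c_0},\qquad n\,\mathbb P(|\varepsilon|>1/\eta)\to0 .$$

The plan is to insert a Gaussian component in (4), expand the gradient of the log-density of the solution, and apply (F2). The splitting of the error law is classical (see Bally and Caramellino, 2016). The density formula is of the type used by Skovgaard (1990), and the conditioning is related to the leave-one-out method of El Karoui et al. (2013).

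*Step 1: Gaussian smoothing.* Fix $a>0$ such that $f$ is Lipschitz and bounded below on $[-3a,3a]$. Choose a bounded variable $\xi$ with the first five moments of $\mathcal N(0,1)$, whose density $f_\xi$ is $C^6$ and satisfies $\int(f_\xi^{(l)})^2/f_\xi<\infty$ for $l\le6$. For instance, add a suitable independent symmetric three-point variable to one with density proportional to $(1-x^2)_+^{20}$.

For small fixed $\varsigma,\pi_0>0$, the errors can be generated as follows. Draw independent Bernoulli$(\pi_0)$ variables $B_i$. If $B_i=1$, set $\varepsilon_i=5a/2+\varsigma\xi_i\in(2a,3a)$. Otherwise, draw $\varepsilon_i$ from the remaining part of its law.

Let $\varepsilon_i^0=5a/2$ if $B_i=1$. Otherwise, let $\varepsilon_i^0$ be $\varepsilon_i$ clipped to $[-1/\eta,1/\eta]$. Put $\zeta_i=(B_i,\varepsilon_i^0)$, $\sigma=c_+\varsigma$, and
$$\psi_i^0(z)=\begin{cases}g(\varepsilon_i^0-z),&|\varepsilon_i^0|<a,\\ g'(\varepsilon_i^0)(\varepsilon_i^0-z),&|\varepsilon_i^0|\ge a,\end{cases}\qquad \psi_i=\psi_i^0+\sigma B_i\xi_i,\qquad D_i=-(\psi_i^0)'.$$
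If no clipping occurs, then $\psi_i(z)=g(\varepsilon_i-z)$ for $|z|<a$. Define
$$S(\theta)=\sum_iu_i\psi_i^0(u_i^t\theta),\qquad A(\theta)=\sum_iD_i(u_i^t\theta)u_iu_i^t,$$
$$G_B=\sum_iB_iu_iu_i^t,\qquad \Sigma=\sigma^2G_B+n^{-2}I .$$
The map $-S$ is a strongly monotone Lipschitz bijection, with derivative $c_0I\preceq A\preceq CI$.

Condition on the $B_i$ and on the errors with $B_i=0$. By (F1), we may assume $G_B\succeq\pi_0I/2$. We claim that, uniformly in the conditioning,
$$d_{TV}\Big(\sigma\sum_iB_i\xi_iu_i-F_0-F_1,\ \mathcal N(0,\Sigma)\Big)\to0.\tag{6}$$

Let $P$ be a product density whose factors are $f_\xi$ or standard Gaussian. Its directional derivatives satisfy
$$\int(\partial_v^lP)^2/P\le C\|v\|^{2l},\qquad l\le6.\tag{7}$$
Indeed, in the multinomial expansion of $\partial_v^lP/P$, terms involving different sets of coordinates are orthogonal, and each set carries boundedly many terms.

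Subtracting $F_1$ amounts to transforming $(\xi_i)_{B_i=1}$ by $x\mapsto x-v(x)$, where $v=\sigma^{-1}(u_i^tG_B^{-1}F_1)_{B_i=1}$. The map $v$ takes values in a fixed $d$-dimensional space. By (5), the maps $x\mapsto x-tv(x)$, $0\le t\le1$, are bi-Lipschitz with Jacobian $1+o(1)$. Hence (7) gives
$$\int|P(x-v(x))-P(x)|\,dx\le C\sqrt d\,\sup\|v\|\to0.$$
By change of variables, removing $F_1$ costs $o(1)$ in total variation. Removing $F_0$ costs at most $C\|F_0\|$, again by (7).

Next, replace the $\xi_i$ by standard Gaussians one at a time. A translation of the sum by $tu_i$ can be produced by translating the other $\xi_j$ by $tv$, with $\|v\|\le C\eta$. By (7), the probability of any Borel set then has sixth derivative in $t$ bounded by $C\eta^6$. Since five moments match, the total cost is $O(n\eta^6)=o(1)$. Finally, adding $n^{-1}\xi_0$, with independent $\xi_0\sim\mathcal N(0,I_d)$, costs $O(\sqrt d/n)$. This proves (6).

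From now on the $\xi_i$ are Gaussian, and $\theta$ denotes the solution of
$$S(\theta)+N=0,\qquad N=\sigma\sum_iB_i\xi_iu_i+n^{-1}\xi_0 .\tag{8}$$

*Step 2: preliminary bounds.* Call an event *overwhelming* if its complement has probability $O(n^{-K})$ for every $K$. Write $X=O_*(Y)$ if, for every $t>0$, the event $\|X\|\le n^tY$ is overwhelming, uniformly in the indices.

All variables below have moments bounded by powers of $n$, because $\|\Sigma^{-1}\|\le n^2$ and $\|\theta\|\le C\|S(0)+N\|$. One further denominator is checked in Step 3. By the Cauchy–Schwarz and Markov inequalities, a bound $O_*(Y)$ with $Y\ge n^{-C}$ is therefore preserved by conditional expectation whenever $Y$ is measurable for the conditioning.

Apply (F1) to the centred versions of $B_i$, $D_i(0)$ and $1\{|\varepsilon_i^0|\le x\}$, for $x\in\eta\mathbb N\cap[0,2a]$. With $v_0=\pi_0\sigma^2$, this gives, simultaneously for all $\vartheta$,
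$$\Sigma-v_0I=O_*(\eta),\qquad A(\vartheta)-I=O_*(\eta+\|U\vartheta\|_\infty).\tag{9}$$

Let $\theta^L=S(0)+N$. The sum $\sum_jH_{ij}\psi_j^0(0)$ has summands bounded by $C\eta$, variance $O(\eta^2)$ and mean $O(\eta\sqrt n\alpha)$. Bernstein's inequality and the Gaussian tail of $N$ give $\|U\theta^L\|_\infty=O_*(\eta)$. By strong monotonicity and (9),
$$\|\theta-\theta^L\|\le C\Big\|\int_0^1\{I-A(t\theta^L)\}\theta^L\,dt\Big\|=O_*(\sqrt n\,\eta^2).$$
Consequently, with $z=U\theta$,
$$\|z\|_\infty\le n^{-c_0}\quad\text{overwhelmingly}.\tag{10}$$

By (6), the bound (10) also holds with probability tending to one when $N$ is replaced by the random vector in (6). In the absence of clipping, that solution then satisfies (4), whose solution is unique. Hence
$$d_{TV}(\widehat\theta,\theta)\to0.\tag{11}$$

*Step 3: exact formulas.* Let $\phi_\Sigma$ be the density of $\mathcal N(0,\Sigma)$. By (8), $\theta$ has density
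$$\mathsf p(\vartheta)=\mathbb E\big[\phi_\Sigma(S(\vartheta))\det A(\vartheta)\big].$$
Below, $\psi_i,\psi_i^0,D_i$ are evaluated at $z_i$, and $S,A$ at $\theta$. A subscript $-i$ deletes the $i$-th summand. Put
$$y=U\Sigma^{-1}N,\qquad \ell_i=-u_i^t\Sigma_{-i}^{-1}S_{-i},\qquad s_{ij}=u_i^t\Sigma_{-j}^{-1}u_j,\qquad s_i=s_{ii},\qquad k_i=u_i^tA_{-i}^{-1}u_i .$$
Write $\langle\cdot\rangle=\mathbb E[\,\cdot\mid\theta]$ and $\mathbb E_i=\mathbb E[\,\cdot\mid\theta,(\zeta_j)_{j\ne i}]$.

Given all the $\zeta_j$ and $\xi_i$, the density of $\theta$ is $\phi_{\Sigma_{-i}}(S_{-i})\det(A_{-i})\,w_i$, where
$$w_i=\exp(\ell_i\psi_i-s_i\psi_i^2/2)\,(1+k_iD_i).\tag{12}$$
So under $\mathbb E_i$, the pair $(\zeta_i,\xi_i)$ has density $w_i/Z_i$ relative to its original law, where $Z_i$ is the normalizing constant.

If $|z_i|<a$, then $Z_i\ge c_0/n$. To see this, restrict $\varepsilon_i^0$ to an interval of length $1/n$ adjacent to $z_i$, on the side where $\ell_i\psi_i\ge0$, and use $s_i\le n^2$.

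Viewed as a function of $z\in\mathbb R^n$, the expectation defining $\mathsf p$ is positive, locally Lipschitz, and $C^1$ off the hyperplanes $|z_i|=a$. Leibniz's rule has a boundary term, because $D_i$ changes from $c_+$ to $c_-$ when $z_i$ crosses $\varepsilon_i^0\in(-a,a)$. At such a crossing, $B_i=0$ and $\psi_i=0$. Thus
$$\nabla\log\mathsf p(\theta)=-\sum_iu_i\Big\langle D_iy_i+(c_+-c_-)f(z_i)1_{|z_i|<a}\frac{k_i}{Z_i}\Big\rangle.\tag{13}$$
Also, separating the $j$-th term in $\Sigma(\Sigma^{-1}N)=-S$ gives
$$y_i=-u_i^t\Sigma_{-j}^{-1}S_{-j}-s_{ij}(\psi_j^0+\sigma^2B_jy_j).\tag{14}$$

*Step 4: expansion of the gradient.* Put $M=1+\|z\|_\infty/\eta$ and $x_i=\eta+|z_i|$. Products and powers of vectors are taken coordinatewise. We prove
$$\nabla\log\mathsf p(\theta)=-\frac{\theta-bU^t\mathbf h}{V}+\frac{\kappa}{2V^3}U^t(z^2-V\mathbf h)+O_*(\sqrt n\,\alpha M).\tag{15}$$

By (9),
$$s_i=h_i/v_0+O_*(\eta^3),\qquad k_i=h_i+O_*(\eta^3M),$$
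and overwhelmingly both are at most $C\eta^2$. Given the $\zeta_j$, the variable $y_i$ is centred Gaussian with variance $u_i^t\Sigma^{-1}u_i$. Together with (14) for $j=i$, this shows that overwhelmingly
$$|y_i|+|\ell_i|\le C\eta(\log n)^{2/3}.$$

For a fresh copy of $(\psi,D)$ evaluated at a fixed $t\in(-a,a)$, (A1) and the clipping give
$$\begin{aligned}
\mathbb E\psi&=-t+\delta t^2/2+O(|t|^3+\alpha),&\quad \mathbb ED&=1-\delta t+O(t^2),\\
\mathbb E\psi^2&=V-2\mu t+O(t^2+\alpha/\eta),& \mathbb ED\psi&=\mu+O(|t|+\alpha),\\
\mathbb E\psi^3&=\kappa_3+O(|t|+\alpha/\eta^2),& \mathbb E\psi^4&=O(\alpha/\eta^3).
\end{aligned}$$
Moreover, $\mathbb E|\psi|^3=O(1+\alpha/\eta^2)$ and $\mathbb E\psi\psi^0=\mathbb E\psi^2-v_0$. The terms in $t$ follow by differentiation, since $gg'$ is Lipschitz. The terms in $\alpha$ follow from the moment of order $\min(q,4)$.

Since $|\psi^0|\le C/\eta$ and $e^{C(\log n)^{2/3}}=n^{o(1)}$, Taylor's formula in (12) gives, on the overwhelming events above and for every value of the fresh copy,
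$$\Big|w_i-1-\ell_i\psi-\tfrac12(\ell_i^2-s_i)\psi^2-k_iD\Big|\le n^{o(1)}\eta^3\big(|\psi^0|^3+e^{C|\xi|}\big),$$
$$|w_i-1|\le n^{o(1)}\eta\big(|\psi^0|+e^{C|\xi|}\big).$$
Integration yields $Z_i=1+O_*(\eta x_i)$ and
$$\mathbb E_i\psi_i=-z_i+V\ell_i+\frac\delta2z_i^2-2\mu z_i\ell_i+\frac{\kappa_3}2(\ell_i^2-s_i)+\mu k_i+O_*(\alpha+|z_i|^3).\tag{16}$$
In the same way,
$$\begin{gathered}
\mathbb E_iD_i=1-\delta z_i+\mu\ell_i+O_*(x_i^2),\qquad \mathbb E_i\psi_i^0=O_*(x_i),\qquad \mathbb E_iD_i\psi_i^0=\mu+O_*(x_i),\\
\mathbb E_i[\psi_i^2+(\psi_i^0)^2]=O_*(1),\qquad \mathrm{Cov}_i(\psi_i,\psi_i^0)=V-v_0+O_*(x_i+\alpha/\eta).
\end{gathered}\tag{17}$$
By (14), $y_i=\ell_i-s_i\psi_i^0+O_*(\eta^3)$. Hence, up to errors $O_*(x_i^3)$,
$$\mathbb E_iy_i=\ell_i,\qquad \mathbb E_iy_i^2=\ell_i^2,\qquad \mathbb E_iD_iy_i=\ell_i-\delta z_i\ell_i+\mu(\ell_i^2-s_i).$$

Let $\bar y=\langle y\rangle$ and $\Gamma=\langle y^2\rangle-\mathbf h/v_0$. From now on $\psi$ denotes the vector $(\psi_i)_i$. Equation (8) gives $(H\psi)_i=-n^{-1}u_i^t\xi_0=O_*(\eta^3)$. Averaging (16) given $\theta$, and substituting in (13), we obtain
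$$\theta=U^t\Big\{V\bar y+\frac\delta2z^2-2\mu z\bar y+\frac{\kappa_3}2\Gamma+\mu\mathbf h\Big\}+O_*(\sqrt n\alpha M+\|z^3\|),\tag{18}$$
$$\nabla\log\mathsf p=U^t\{-\bar y+\delta z\bar y-\mu\Gamma-\delta\mathbf h\}+O_*(\sqrt n\alpha M+\|z^3\|).\tag{19}$$

It remains to identify $z\bar y$ and $\Gamma$. Put $\bar\psi_j=\mathbb E_j\psi_j$, $\mathbf e=\bar\psi+z-Vy$ and $R=\sqrt n(\eta^2+\alpha)$. Bernstein's inequality gives $\|\psi^0\|=O_*(\sqrt n)$. So (14) and (16) give $\mathbf e=O_*(\|z^2\|+R)$. Since $z$ and $y$ lie in the range of $H$,
$$V\bar y-z=H\langle\psi-\mathbf e\rangle=O_*(\|z^2\|+R).$$
On the other hand,
$$\|z^2\|\le(\|z\|_\infty+V\|\bar y\|_\infty)\|V\bar y-z\|+V^2\|\bar y^2\|.$$
By (10) and $\|\bar y\|_\infty=O_*(\eta)$, these two bounds imply that $z^2$, $V\bar y-z$ and $\mathbf e$ are all $O_*(R)$. Since $\eta R\le2\sqrt n\alpha$,
$$z^3=O_*(\sqrt n\alpha M),\qquad z\bar y=z^2/V+O_*(\sqrt n\alpha M).\tag{20}$$

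To find $\Gamma$, multiply $(H\psi)_i$ by $y_i$ and condition:
$$O_*(\eta^4)=\langle y_i(H\bar\psi)_i\rangle+\sum_jH_{ij}\langle\mathrm{Cov}_j(\psi_j,y_i)\rangle.\tag{21}$$
The first term on the right is $-z_i\bar y_i+V\langle y_i^2\rangle+\langle y_i(H\mathbf e)_i\rangle$. Its last part, as a vector in $i$, is $O_*(\eta R)$. By (14) and (17),
$$\mathrm{Cov}_j(\psi_j,y_i)=-s_{ij}\{V-v_0+O_*(\eta M+\alpha/\eta)\}.$$
The Sherman–Morrison formula gives $s_{ij}=(1+\sigma^2B_js_j)\,u_i^t\Sigma^{-1}u_j$. Therefore
$$\sum_j|H_{ij}s_{ij}|=O_*(\eta^2),\qquad \sum_jH_{ij}s_{ij}=h_i/v_0+O_*(\eta^3).$$
The sum in (21) is thus $-(V-v_0)h_i/v_0+O_*(\alpha M)$, and
$$V\Gamma=z\bar y-\mathbf h+O_*(\sqrt n\alpha M).\tag{22}$$

Let $W=z^2-V\mathbf h$. By (20) and (22), we may replace $z\bar y$ by $W/V+\mathbf h$ and $\Gamma$ by $W/V^2$. Now eliminate $U^t\bar y$ between (18) and (19). The coefficient of $U^t\mathbf h$ is $b/V$, and that of $U^tW$ is
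$$\frac{3\delta}{2V}-\frac{3\mu}{V^2}+\frac{\kappa_3}{2V^3}=\frac\kappa{2V^3}.$$
This proves (15).

*Step 5: comparison with an explicit law.* Define $\chi$ by $\chi(0)=\chi'(0)=0$ and by letting $\chi''(t)/6$ be $t$ clipped to $[-1/\log n,1/\log n]$. Then $\chi$ is odd and equals $t^3$ on that interval. Set
$$\Psi(x)=\frac{\kappa}{6V^{3/2}}\sum_i\{\chi(u_i^tx)-3h_iu_i^tx\}.$$
Its Hessian satisfies $\|\nabla^2\Psi(x)\|\le C\min(1/\log n,\|Ux\|_\infty)$. Let $X^*$ have density proportional to $\phi_Ie^\Psi$. Fact (F2) applies to this density.

Its mean $\bar x$ tends to zero. Indeed, (F2) gives
$$\big(\mathbb E\|UX^*\|_\infty^2\big)^{1/2}+\|\mathrm{Cov}(X^*)-I\|\le C\eta(\log n+\|\bar x\|).$$
Using the sub-Gaussian tail of $u_i^t(X^*-\bar x)$ and $|\chi''|\le6/\log n$, we get
$$|\mathbb E\chi'(u_i^tX^*)-3h_i|\le C|u_i^t\bar x|/\log n+C\eta^3(\log n+\|\bar x\|).$$
Integration by parts gives $\bar x=\mathbb E\nabla\Psi(X^*)$. Hence $\|\bar x\|=o(1+\|\bar x\|)$, so $\bar x\to0$.

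Put $m=bU^t\mathbf h$ and $K_n=\|Um\|_\infty/\eta$. Then $K_n\le\|m\|\le C\sqrt n\eta^2$. Let $\mathsf p^*$ be the density of $m+\sqrt VX^*$. By (10), overwhelmingly,
$$\nabla\log\mathsf p^*(\theta)=-\frac{\theta-m}V+\frac\kappa{2V^3}U^t\{(z-Um)^2-V\mathbf h\}.$$
Also $\|(z-Um)^2-z^2\|\le C\sqrt n\eta^3(M+K_n)$. By (15), the finite quantity $J=\mathbb E\|\nabla\log(\mathsf p/\mathsf p^*)(\theta)\|^2$ therefore satisfies
$$J^{1/2}\le n^{-c_0}\{(\mathbb EM^2)^{1/2}+K_n\}.$$
The variable $M$ is a 1-Lipschitz function of $\theta$. By an optimal coupling and (F2),
$$(\mathbb EM^2)^{1/2}\le\mathcal W_2(\mathsf p,\mathsf p^*)+K_n+C\log n\le CJ^{1/2}+K_n+C\log n .$$
Absorbing $J^{1/2}$ and using (F2) again gives
$$d_{TV}(\mathsf p,\mathsf p^*)+\mathcal W_2(\mathsf p,\mathsf p^*)\le n^{-c_0}(1+K_n).\tag{23}$$

*Step 6: evaluation of the distance.* By passing to subsequences, assume $\Delta_{1,n}\to\Delta_1$ and $\Delta_{2,n}\to\Delta_2$ in $[0,\infty]$. Let $v=m/\sqrt V$, so that $\|v\|=\Delta_{1,n}$.

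For $X\sim\mathcal N(0,I_d)$, replacing $\chi(t)$ by $t^3$ changes $\Psi(X)$ and $\nabla\Psi(X)$ by $o(1)$ in $L^2$. The resulting polynomial lies in the third Gaussian chaos and has variance $\Delta_{2,n}^2$. In particular, it is uncorrelated with linear forms, and the mean square of its gradient is $3\Delta_{2,n}^2$.

Suppose first that $\Delta_1,\Delta_2<\infty$. The function $\|\nabla\Psi\|$ has bounded mean and Lipschitz constant $o(1)$. By Gaussian concentration, $\mathbb Ee^{t\|\nabla\Psi(X)\|^2}$ is eventually bounded for each fixed $t$. Since $\mathbb E\Psi(X)=0$, (F3) makes $e^{\Psi(X)}$ uniformly integrable.

Applied to linear combinations, (F3) also gives $(v^tX,\Psi(X))\Rightarrow(\Delta_1N_1,\Delta_2N_2)$, with $N_1,N_2$ independent standard normals. Consequently,
$$d_{TV}\big(X^*,\mathcal N(-v,I)\big)\to\tfrac12\mathbb E\Big|e^{\Delta_2N_2-\Delta_2^2/2}-e^{-\Delta_1N_1-\Delta_1^2/2}\Big|=2\Phi\Big(\tfrac12\sqrt{\Delta_1^2+\Delta_2^2}\Big)-1.\tag{24}$$
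The same calculation with $v=0$ gives, whatever the value of $\Delta_1$,
$$d_{TV}\big(X^*,\mathcal N(0,I)\big)\to2\Phi(\Delta_2/2)-1.\tag{25}$$

If $\Delta_2=\infty$, apply (25) to $K\Psi/\Delta_{2,n}$ for fixed $K$. Under the density proportional to $\phi_Ie^{s\Psi}$, the probability of $\{\Psi>t\}$ increases with $s$, and such a set attains the distance from $\phi_I$. Letting $K\to\infty$ proves (25) with limit one. If $\Delta_1<\infty$, contiguity of $\mathcal N(-v,I)$ and $\mathcal N(0,I)$ gives limit one in (24) as well.

When $\Delta_1<\infty$, $K_n$ is bounded. Then (i) follows from (11), (23), (24) and Theorem 2.1. When $\Delta_1=\infty$, (23) gives $\mathcal W_2(\mathsf p,\mathsf p^*)=o(\|m\|)$, so $m^t\theta/\|m\|^2\to1$ in probability. Under $\mathcal N(0,VI)$ this statistic tends to zero, so the distance tends to one. This proves (i).

Under the hypothesis of (ii), $K_n=|b|\,\|H\mathbf h\|_\infty/\eta$ is bounded. Then (11), (23), (25) and Theorem 2.1 prove (ii). ∎

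**Proof of Theorem 2.3.** Let $\theta^o$ solve (4) with zero right-hand side. Relations (4) and (5) do not use (A3), so $\|\widehat\theta-\theta^o\|=o_{\mathbb P}(1)$. For $\vartheta\sim\mathcal N(0,VI)$, we have $\|U\vartheta\|_\infty\le\sqrt{3Vh\log n}$ with probability tending to one. It therefore suffices to prove $\limsup\mathbb P(E)\le1/2$, where $E$ is the set of error vectors with $\|U\theta^o\|_\infty\le2\sqrt{Vh\log n}$.

The set $\mathcal I=\{i:h_i\ge d/(2n)\}$ has at least $c_0n$ elements. Changing $\varepsilon_i$ by $t$ changes $u_i^t\theta^o$ by $t\,\mathbf D_{ii}\,u_i^t(U^t\mathbf DU)^{-1}u_i$, with $\mathbf D$ a matrix of difference quotients as in (3). The absolute change is at least $c_0h_i|t|$. So two points of $E$ that differ only in a coordinate $i\in\mathcal I$ are within $C\sqrt{(\log n)/h}$ of each other.

Choose $i\in\mathcal I$ uniformly, and redraw $\varepsilon_i$ conditionally on $|\varepsilon_i|>h^{-1/2}\log n$. Relative to the original law, the new error vector has density $K/\mathbb EK$, where $K$ counts such exceedances in $\mathcal I$. Since $K$ is binomial with diverging mean, the two laws are $o(1)$ apart in total variation.

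With probability tending to one, the redrawn coordinate moves by at least $\frac12h^{-1/2}\log n$. The two vectors then cannot both lie in $E$. Hence $2\mathbb P(E)\le1+o(1)$. ∎

### 5.2. Proof of the result of Section 3

**Proof of Theorem 3.1.** Section 5.1 uses (A2) only through (P1), (P2), the eigenvalues of $\Upsilon$ and the column norms of $\mathbb X$. The last two are controlled by (A2′), so it remains to check (P1) and (P2).

Symmetrization, the maximal inequality for Rademacher sums and (A4) give $\mathbb E\|T\|_\infty\le C\sqrt{(\log p)/n}$. We may therefore work on the set $\|T\|_\infty\le\nu_n/2$. For $v=\widetilde\beta-\beta^0$, (2) yields
$$c_0n^{-1}\|\mathbb Xv\|^2\le\tfrac12\nu_n\big(3\|v_{\mathcal A}\|_1-\|v_{\mathcal A^c}\|_1\big).$$
Thus $\|v\|_1\le4\sqrt d\|v\|$, and (A2′) gives $\|v\|+n^{-1/2}\|\mathbb Xv\|\le C\sqrt d\,\nu_n$. This proves (P1).

Let $w=(\rho_\tau'(\varepsilon_i-X_i^tv)-\rho_\tau'(\varepsilon_i))_i$. For each $j$ in the support of $\widetilde\beta$, the optimality conditions give $|n^{-1}(\mathbb X^tw)_j|\ge\nu_n/2$. Every subset $\mathcal J$ of this support with $|\mathcal J|\le L_nd$ therefore satisfies
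$$|\mathcal J|\nu_n^2/4\le M_0n^{-1}\|w\|^2\le Cd\nu_n^2 .$$
Since $L_n\to\infty$, the whole support has at most $Cd$ elements.

Inequality (3) remains valid, because the subdifferential of the $\ell_1$ norm is monotone. The difference of two pilots has at most $2Cd$ nonzero coordinates, so (3) and (A2′) prove (P2). ∎
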